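\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\LS}{\hat\rho_{\rm LS}}
\newcommand{\PLS}{\hat\rho_{\rm PLS}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{The exact error and sample complexity of projected least squares tomography with 2-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected least squares is among the fastest estimators in quantum tomography, but its trace-norm error is known only up to constants and logarithms. Here we determine this error to leading order for every 2-design measurement and every state, in the regime where the rank $r$ is large but small compared with the dimension $d$. The error is an explicit function of the spectrum and does not depend on the design. Consequently, the number of copies which the estimator needs for accuracy $\epsilon$ is $(1+o(1))K(\epsilon)r^2d/\epsilon^2$, for an explicit function $K$ with $K(0+)=12+8\sqrt2$.

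This formula remains valid for failure probabilities $\alpha$ as small as $e^{-o(r^{3/2})}$. For arbitrary rank and confidence we show that of the order of $d(r^2+\sqrt r\log(1/\alpha))/\epsilon^2$ copies suffice, and we construct a 2-design for which the factor $\sqrt r$ cannot be improved.
\end{abstract}

\section{Introduction}

Quantum tomography turns measurements on $N$ copies of a $d$-dimensional system into an estimate of its state $\rho$. If the copies are measured separately and $\rho$ has rank at most $r$, then of the order of $r^2d/\epsilon^2$ copies are necessary and sufficient for a small trace-norm error $\epsilon$ \cite{Haah,KRT,LN}. The lower bound holds for adaptive measurements as well \cite{NZ}. It is natural to ask next how many copies a given practical estimator actually needs.

The projected least squares (PLS) estimator is the density matrix closest to the least squares (LS) estimator. Its basic guarantee is due to Gu\c{t}\u{a}, Kahn, Kueng and Tropp \cite{GKKT}, and is Theorem 8.1 in the study of Acharya, Kypraios and Gu\c{t}\u{a} \cite{AKG}. For 2-design measurements it reads
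\begin{equation}\label{old}
\Pr\big[\|\PLS-\rho\|_1\ge\epsilon\big]\le d\exp\Big(-\frac{N\epsilon^2}{86\,r^2d}\Big),\qquad \epsilon\in[0,1].
\end{equation}
Thus $86r^2d\log(d/\alpha)/\epsilon^2$ copies suffice for failure probability $\alpha$. Bounds without $\log d$, but not with sharp constants, are known for the covariant measurement \cite[Theorem 2]{GKKT} and, in expectation, for certain Clifford measurements \cite{Zhao}. Both use higher moments than a 2-design provides.

Constants were studied in \cite[Section 8.1]{AKG}, following \cite{SBK}, for the covariant measurement, states with equal non-zero eigenvalues and very large $N$. A semicircle approximation gave the Frobenius risk $6rd/N$. For the trace norm it gave only a lower bound of about $4r\sqrt{d/N}$, and the asymptotic value was left open.

In this paper we replace the upper bound \eqref{old} by an asymptotic equality. Let $a=\sqrt{(d+1)/N}$ and let $\lambda_j$ be the non-zero eigenvalues of $\rho$. We prove that for $1\ll r\ll d$, for every 2-design and every $N$,
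\begin{equation}\label{law}
\|\PLS-\rho\|_1=\sum_j\lambda_j\,\cE(a/\lambda_j)+o(ra),
\end{equation}
where
\begin{equation}\label{defE}
\cE(s)=s\Big(2-s+\sqrt{8-12s+5s^2}\Big)\quad(0\le s\le1),\qquad \cE(s)=2\quad(s\ge1).
\end{equation}
The sample complexity of PLS is therefore $(1+o(1))K(\epsilon)r^2d/\epsilon^2$, where $K(\epsilon)=(\epsilon/\cE^{-1}(\epsilon))^2$ decreases from $12+8\sqrt2\approx23.3$ as $\epsilon\to0$ to about $16.5$ at $\epsilon=1$. To our knowledge this is new even for the covariant measurement. We also find the correct exponent in \eqref{old}: once $N$ exceeds a constant multiple of $r^2d/\epsilon^2$, the factor $r^2$ can be replaced by $\sqrt r$, and in general by nothing smaller.

In section \ref{sec.setup} we describe the measurements and record the moment bounds which follow from the 2-design property. The main obstacle is that Born's rule uses up one of the two available moments, so the design property does not even determine the covariance of the LS estimator.

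Section \ref{sec.ls} shows that the LS error nevertheless has a Marchenko--Pastur spectrum with a bounded expected number of outliers, and that its resolvent is nearly scalar on each small subspace. We use the leave-one-out method for sample covariance matrices, as in \cite{BZ}, and pass from resolvents to outliers as in \cite{HT}.

Section \ref{sec.pls} contains the main results. The outlier location and eigenvector overlap behind \eqref{defE} are the familiar ones from spiked random matrices \cite{BBP,Peche,BGN}; see \cite{Huang} for growing rank. The reduction of a matrix loss to $2\times2$ blocks is also known from matrix denoising \cite{GD}. Those works rely on invariance or on independent entries. Our task is to obtain the formula without either property, uniformly in the spectrum, and with the optimal failure probability.

\section{Quantum tomography with 2-designs}\label{sec.setup}

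We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. A selfadjoint matrix has positive and negative parts $A_\pm\ge0$, with $A=A_+-A_-$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

A \emph{2-design} is a probability measure $\mu$ on the rank-one projections $P=|v\rangle\langle v|$ of $\mathbb C^d$, $d\ge2$, with the same value of $\int P\otimes P\,d\mu$ as the uniform measure. Thus, for every matrix $B$,
\begin{equation}\label{design}
\int|\Tr(BP)|^2\,d\mu=\frac{\|B\|_2^2+|\Tr B|^2}{d(d+1)}.
\end{equation}
Examples are the uniform measure, complete sets of mutually unbiased bases, symmetric informationally complete measurements and stabiliser states. As in \cite{GKKT}, each copy is measured with the POVM $d\cdot P\,\mu(dP)$. For a union of bases this means that the basis is drawn at random for each copy.

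The outcomes $P_i=|v_i\rangle\langle v_i|$, $i=1,\dots,N$, are independent with density $w(P)=d\Tr(\rho P)$ with respect to $\mu$. We will only use that
\begin{equation}\label{H}
\int w^2\,d\mu\le8,\qquad \Sigma:=\E P_1=\frac{I+\rho}{d+1}.
\end{equation}
By \eqref{design} the integral is in fact at most $2$; the extra room is used in section \ref{sec.tail}. The two estimators are
\[
\LS=\frac{d+1}{N}\sum_{i=1}^NP_i-I,\qquad
\PLS=\underset{\rho'\ge0,\ \Tr\rho'=1}{\arg\min}\ \|\LS-\rho'\|_2 .
\]

\begin{lemma}\label{moments}
Let $v,v'$ be independent outcomes. For every matrix $B$ and every $b\in\mathbb C$,
\begin{align}
\E|\langle v|B|v'\rangle|^4&\le16\|B\|^4/d^2,\label{ma}\\
\Var\langle v|B|v\rangle&\le6\|B\|\,\|B-bI\|_2/d,\label{mb}\\
\E|\langle v|B|v\rangle|^2&\le2\|B\|_2^2/d.\label{mc}
\end{align}
If $\|B\|\le1$ and $B$ has rank at most $k$, then
\begin{equation}\label{mk}
\Var\langle v|B|v\rangle\le\frac{6\sqrt k}{d},\qquad
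\E|\langle v|B|v\rangle|^2\le\frac{6\sqrt k}{d}+\frac{4k^2}{d^2}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{ma}, bound the joint density $w(P)w(P')$ by $(w(P)^2+w(P')^2)/2$. By \eqref{design}, the $\mu$-integral of $|\langle v|B|v'\rangle|^4$ in either variable is at most $2\|B\|^4/d^2$.

For \eqref{mb}, let $B_0$ be the traceless part of $B$, so that $\|B_0\|\le2\|B\|$ and $\|B_0\|_2\le\|B-bI\|_2$. By Cauchy--Schwarz and \eqref{design}, the variance is at most
\[
\E|\Tr(B_0P)|^2\le2\|B\|\int w\,|\Tr(B_0P)|\,d\mu\le2\sqrt8\,\|B\|\,\|B_0\|_2/d .
\]
The left side of \eqref{mc} is at most $\Tr(\Sigma B^*B)$. Finally, \eqref{mk} follows from \eqref{mb} and $|\Tr(\Sigma B)|\le2k/d$.
\end{proof}

\section{The least squares estimator}\label{sec.ls}

The natural unit for the LS error is $a=\sqrt{(d+1)/N}$. We put
\[
X=\frac{\LS-\rho}{a}=a\sum_{i=1}^N(P_i-\Sigma),
\]
and order the eigenvalues of $X$ so that $|x_1|\ge\dots\ge|x_d|$. Note that
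\begin{equation}\label{second}
\Tr X=0,\qquad \E X=0,\qquad \E X^2=(d+1)(\Sigma-\Sigma^2)\le I+\rho .
\end{equation}
Throughout this section we assume $a\le1$.

\subsection{Spectrum of the error matrix}

Let $\sigma_a$ be the Marchenko--Pastur law standardised to mean zero and variance one, with density $\sqrt{4-(x-a)^2}/(2\pi(1+ax))$ on $[a-2,a+2]$. Its Stieltjes transform is
\begin{equation}\label{mp}
m_a(z)=\int\frac{d\sigma_a(x)}{z-x}=\frac1{\zeta_0+a},\qquad\text{where }\ \zeta_0+\frac1{\zeta_0}=z-a,\quad|\zeta_0|>1 .
\end{equation}
At $a=0$ we obtain the semicircle law $\sigma$ on $[-2,2]$, with transform $m=m_0$.

Let $\Omega=\{z:|\re z|\le5,\ 0<\im z\le1\}$. For $z\in\Omega$ put $G=G(z)=(z-X)^{-1}$ and $G_i=(z-X+aP_i)^{-1}$. The matrix $G_i$ is independent of $P_i$, and the Sherman--Morrison formula gives
\begin{equation}\label{update}
G=G_i+a\beta_i\,G_iP_iG_i,\qquad
\beta_i=\frac1{1-a\langle v_i|G_i|v_i\rangle}=1+a\langle v_i|G|v_i\rangle .
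\end{equation}
The following estimate is proved in the appendix.

\begin{proposition}\label{resolvent}
There is an absolute integer $L$ such that for all $z\in\Omega$,
\[
\|\E G(z)-m_a(z)I\|_2+|\E\Tr G(z)-d\,m_a(z)|\le C(\im z)^{-L}.
\]
\end{proposition}

The right side does not grow with $d$, so the estimate is fine enough to count outliers.

\begin{corollary}\label{outliers}
Let $a\le\delta\le1$ and $S_\delta=\sum_ix_i^2\,\mathbf 1\{|x_i|\ge2+2\delta\}$. Then $\E S_\delta\le C_\delta$, and
\begin{equation}\label{kf}
\|X\|_{(k)}\le(2+2\delta)k+S_\delta\qquad(1\le k\le d).
\end{equation}
In particular, taking $\delta=1$, we have $\E\|X\|_{(k)}\le Ck$.
\end{corollary}

\begin{proof}
Choose a smooth $h$ with $0\le h(x)\le x^2$, equal to $x^2$ for $|x|\le2+\delta$ and to zero for $|x|\ge2+2\delta$. By the Helffer--Sj\"ostrand formula \cite[Section 5.5]{AGZ},
\[
h(x)=-\frac1\pi\int\frac{\bar\partial\tilde h(z)}{z-x}\,d^2z,
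\]
where $\tilde h$ is supported in $[-5,5]\times[-1,1]$ and $|\bar\partial\tilde h(z)|\le C_\delta|\im z|^L$. Proposition \ref{resolvent} and its complex conjugate give $|\E\Tr h(X)-d\int h\,d\sigma_a|\le C_\delta$. Now $\int h\,d\sigma_a=1$, while $\E\Tr X^2\le d+1$ by \eqref{second}. Hence $\E S_\delta\le\E\Tr(X^2-h(X))\le1+C_\delta$. Inequality \eqref{kf} is immediate.
\end{proof}

\subsection{Concentration bounds}

We need two statistics of $X$, each of natural size $k$. Because of \eqref{mk}, their fluctuations are much smaller than $k$.

\begin{proposition}\label{conc}
Let $1\le k\le d$, $t>0$ and $b_k(t)=\sqrt{t(\sqrt k+ak)}+at$. Let $z\in\Omega$ and let $\Pi$ be a deterministic projection of rank $k$. Each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
\|X\|_{(k)}&\le\E\|X\|_{(k)}+C\,b_k(t),\label{c1}\\
\|\Pi(G(z)-m_a(z))\Pi\|_2^2&\le C_z\big(\sqrt k+k^2/d+b_k(t)\big).\label{c2}
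\end{align}
\end{proposition}

\begin{proof}
\emph{The norm.} Bousquet's inequality \cite{Bousquet} concerns $Z=\sup_f\sum_if(P_i)$, the supremum being over a countable family of centred functions with $|f|\le b$ and $N\Var f\le V$. It states that $Z\le\E Z+\sqrt{2t(V+2b\,\E Z)}+bt/3$ with probability at least $1-e^{-t}$. Take $f(P)=a\Tr(B(P-\Sigma))$, with $B$ in a dense subset of the selfadjoint contractions of rank at most $k$. Then $Z=\|X\|_{(k)}$, and we may take $b=2a$ and $V=9\sqrt k$ by \eqref{mk}. Since $\E Z\le Ck$, this proves \eqref{c1}.

\emph{The resolvent.} Here constants depend on $z$. Let $F$ be the left side of \eqref{c2}, let $D_i=\Pi(G-G_i)\Pi$, and let $\E_i$ be the expectation over $P_i$ alone. By \eqref{update},
\[
\|D_i\|_2^2\le Ca^2\,\|\Pi G_iv_i\|^2\,\|\Pi G_i^*v_i\|^2 .
\]
The last two factors are quadratic forms in $v_i$ of bounded matrices of rank at most $k$. Cauchy--Schwarz and \eqref{mk} give
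\begin{equation}\label{Di}
\|D_i\|_2\le Ca,\qquad \E_i\|D_i\|_2^2\le\frac{Ca^2}{d}\Big(\sqrt k+\frac{k^2}{d}\Big).
\end{equation}
The Efron--Stein inequality, applied to each entry, bounds $\E\|\Pi(G-\E G)\Pi\|_2^2$ by $\sum_i\E\|D_i\|_2^2$. Using $Na^2=d+1$ and Proposition \ref{resolvent}, we get $\E F\le C(\sqrt k+k^2/d)$.

Next put $A_i=\Pi(G_i-m_a)\Pi$, $B_i=G_iA_i^*G_i$ and $F_i=\|A_i\|_2^2+2a\re\Tr(\Sigma B_i)$. None of these depends on $P_i$. Expanding $F=\|A_i+D_i\|_2^2$ gives
\[
F-F_i=2a\re\Tr\big((P_i-\Sigma)B_i\big)+2a\re\big[(\beta_i-1)\Tr(P_iB_i)\big]+\|D_i\|_2^2 .
\]
The matrix $B_i$ is bounded and has rank at most $k$, and $|\beta_i-1|\le Ca$. So \eqref{mk} and \eqref{Di} yield
\[
|F-F_i|\le Ca,\qquad \E_i(F-F_i)^2\le Ca^2(\sqrt k+a^2k)/d .
\]
The $i$-th increment of the Doob martingale of $F$ is unchanged when $F_i$ is subtracted from $F$. The increments are therefore bounded by $b=Ca$, and their conditional variances sum to at most $V=C(\sqrt k+ak)$. Freedman's inequality \cite{Freedman} gives $F\le\E F+\sqrt{2Vt}+2bt$ with probability at least $1-e^{-t}$.
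\end{proof}

\section{Projected least squares}\label{sec.pls}

Recall the function $\cE$ from \eqref{defE}. Its counterpart for the Frobenius loss is
\[
\cF(s)=6-8s+3s^2\quad(0\le s\le1),\qquad \cF(s)=s^{-2}\quad(s\ge1).
\]
Our main result is the precise form of \eqref{law}.

\begin{theorem}\label{main}
For every $\kappa>0$ there is $c_\kappa>0$ with the following property. Let $1/c_\kappa\le r\le c_\kappa d$. For every 2-design, every $N$, and every state $\rho$ of rank at most $r$ with non-zero eigenvalues $\lambda_j$,
\begin{align}
\Pr\Big[\Big|\|\PLS-\rho\|_1-\sum_j\lambda_j\cE(a/\lambda_j)\Big|>\kappa ra\Big]&\le e^{-c_\kappa r^{3/2}},\label{main1}\\
\Pr\Big[\Big|\|\PLS-\rho\|_2^2-a^2\sum_j\cF(a/\lambda_j)\Big|>\kappa ra^2\Big]&\le\kappa .\label{main2}
\end{align}
\end{theorem}

Thus an eigenvalue below $a$ is lost entirely and contributes $2\lambda_j$ to the trace-norm error. An eigenvalue far above $a$ contributes $(2+2\sqrt2)a$.

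\emph{The hardest states.} Put $Q(s)=8-12s+5s^2$. For $0\le s<1$ we have $Q>1$, and so
\[
\cE''(s)=-2-\frac{2(6-5s)}{Q^{1/2}}+\frac{4s}{Q^{3/2}}<0 .
\]
Also $\cE(1)=2$ and $\cE'(1)=0$. Hence $\cE$ is concave on $[0,\infty)$ and strictly increasing on $[0,1]$. Jensen's inequality gives
\begin{equation}\label{jensen}
\sum_j\lambda_j\cE(a/\lambda_j)\le\cE(ra)\le(2+2\sqrt2)\,ra .
\end{equation}
The first inequality is an equality when $\rho$ has $r$ equal eigenvalues. These are the states studied in \cite{AKG}, and as $ra\to0$ their error is $(2+2\sqrt2+o(1))r\sqrt{d/N}$. For large $r$ this is the value left open there.

\emph{Sample complexity.} For a given design and rank bound $r$, let $N_{\rm PLS}(\epsilon,\alpha)$ be the least $N_0$ such that $\Pr[\|\PLS-\rho\|_1\ge\epsilon]\le\alpha$ for all $N\ge N_0$ and all states of rank at most $r$. For $0<\epsilon<2$ let $s_\epsilon\in(0,1)$ solve $\cE(s_\epsilon)=\epsilon$.

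\begin{corollary}\label{complexity}
Fix $\epsilon_0\in(0,2)$. Suppose that $r\to\infty$, $r/d\to0$, $\alpha\le1/2$ and $\log(1/\alpha)=o(r^{3/2})$. Then, uniformly over 2-designs and $\epsilon\in(0,\epsilon_0]$,
\[
N_{\rm PLS}(\epsilon,\alpha)=(1+o(1))\,\frac{r^2d}{s_\epsilon^2}.
\]
\end{corollary}

\begin{proof}
Fix $\delta\in(0,1/2)$ with $(1+2\delta)s_{\epsilon_0}<1$, and put $\ell=\cE'((1+2\delta)s_{\epsilon_0})>0$. If $ra\le(1-\delta)s_\epsilon$, then $\cE(ra)\le\epsilon-\delta\ell s_\epsilon$. If $(1+\delta)s_\epsilon\le ra\le(1+2\delta)s_\epsilon$, then $\cE(ra)\ge\epsilon+\delta\ell s_\epsilon$. Apply \eqref{main1} with $\kappa=\delta\ell/4$. By \eqref{jensen}, the required guarantee eventually holds throughout the first range. It fails throughout the second, at states with $r$ equal eigenvalues, and that range contains an integer $N$ once $r$ is large. Now let $\delta\to0$.
\end{proof}

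The next theorem covers every rank and gives the optimal exponent in \eqref{old}.

\begin{theorem}\label{tail}
There are absolute constants $c,C$ with the following properties.

(i) For every 2-design, every state of rank at most $r\le d$, every $\epsilon\in(0,2]$ and $N\ge Cr^2d/\epsilon^2$,
\[
\Pr\big[\|\PLS-\rho\|_1\ge\epsilon\big]\le\exp\Big(-\frac{cN\epsilon^2}{d\sqrt r}\Big).
\]

(ii) For all $3\le r\le d$ there are a finitely supported 2-design and a state of rank at most $r$ such that, for every $\epsilon\in(0,1/32]$ and $N\ge Cr^2d/\epsilon^2$,
\[
\Pr\big[\|\PLS-\rho\|_1\ge\epsilon\big]\ge\exp\Big(-\frac{CN\epsilon^2}{d\sqrt r}\Big).
\]
\end{theorem}

Part (i) gives $N_{\rm PLS}(\epsilon,\alpha)=O\big(d(r^2+\sqrt r\log(1/\alpha))/\epsilon^2\big)$. The cost of confidence is thus smaller than in \eqref{old} by a factor of order $r^{3/2}$. Part (ii), with $N$ a large constant multiple of $r^2d/\epsilon^2$, shows that the power $r^{3/2}$ in \eqref{main1} and in Corollary \ref{complexity} cannot be raised. Particular designs may have lighter tails; for the covariant measurement see \cite[Theorem 2]{GKKT}.

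Finally, the limiting constants bound the risk even without the assumption $r\ll d$.

\begin{theorem}\label{risk}
For every $\kappa>0$ there is $r_\kappa$ such that for $r_\kappa\le r\le d$, every 2-design, every $N$ and every state of rank at most $r$,
\[
\E\|\PLS-\rho\|_2^2\le(6+\kappa)\,ra^2,\qquad
\E\|\PLS-\rho\|_1\le(2+2\sqrt2+\kappa)\,ra .
\]
\end{theorem}

By Theorem \ref{main}, neither $6$ nor $2+2\sqrt2$ can be lowered.

\subsection{The projection step}

The projection onto states shifts the eigenvalues by a common amount and discards the negative ones \cite{SGS,GKKT}. Put $\Theta=\rho/a$ and $\Delta=(\PLS-\rho)/a$. Then
\begin{equation}\label{Delta}
\Delta=(\Theta+X-\tau)_+-\Theta=X-\tau+(\Theta+X-\tau)_-,
\end{equation}
where $\tau\ge0$ because $\Tr\LS=1$. We will often use three consequences. First, $\Delta\ge X-\tau$. Second, $\Delta\ge-\Theta$, so $\Delta$ has at most $r$ negative eigenvalues. Third, $\Tr\Delta=0$, so $\|\Delta\|_1=2\Tr\Delta_+=2\Tr\Delta_-$.

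\begin{lemma}\label{proj}
Let $Q$ be the support projection of $\PLS$ and $\hat r$ its rank. Then
\[
\hat r\tau+\Tr(Q^\perp\Theta)\le\|X\|_{(\hat r)},\qquad
\|\Delta\|_1\le3\|X\|_{(\hat r)},\qquad
\|\Delta\|_1\le4\|X\|_{(r)} .
\]
\end{lemma}

\begin{proof}
By \eqref{Delta}, $Q\Delta=Q(X-\tau)$ and $Q^\perp\Delta Q^\perp=-Q^\perp\Theta Q^\perp$. Hence
\[
\Delta=QX+Q^\perp XQ-(\tau Q+Q^\perp\Theta Q^\perp).
\]
The matrix in brackets is positive, and its trace is $\Tr(QX)$ since $\Tr\Delta=0$. This proves the first two bounds, and the third when $\hat r\le r$. If $\hat r>r$, then $\tau\le\|X\|_{(\hat r)}/\hat r\le\|X\|_{(r)}/r$, and so $\Tr\Delta_-\le\|X\|_{(r)}+r\tau\le2\|X\|_{(r)}$.
\end{proof}

\subsection{The exact error for low rank states}

We first prove a deterministic statement. Put $\psi(\theta)=\theta\cE(1/\theta)$ and $\varphi(\theta)=\cF(1/\theta)$, with $\psi(0)=\varphi(0)=0$. Both functions are continuous on $[0,\infty]$ and at most $C\min(1,\theta)$.

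\begin{proposition}\label{limit}
Consider a sequence of states of rank at most $r$ and datasets, with $r\to\infty$ and $r/d\to0$. For $K=1,2,\dots$ let $\Pi_K$ be a projection of rank $\min(Kr,d)$, with $\Pi_1\rho=\rho$. Suppose that
\begin{align}
\sum_{i\le r}(|x_i|-2)_+&=o(r),\label{A}\\
\|\Pi_K(G(z)-m(z))\Pi_K\|_2^2&=o(r)\label{B}
\end{align}
for each fixed $K$ and each $z\in\Omega$ with rational coordinates. Then $\|\Delta\|_1=\Tr\psi(\Theta)+o(r)$. If in addition $\|X\|$ is bounded, then $\|\Delta\|_2^2=\Tr\varphi(\Theta)+o(r)$.
\end{proposition}

\begin{proof}
\emph{1. Negligible sequences.} Call a sequence of matrices \emph{negligible} if, for each $\delta>0$, only $o(r)$ of the singular values exceed $\delta$. Equivalently, it is the sum of a sequence of rank $o(r)$ and one of norm $o(1)$. This is the notion of a zero-distributed sequence \cite{GS}, with $r$ in place of the dimension. Write $A\approx B$ if $A-B$ is negligible.

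Sums of negligible sequences, and their products with bounded sequences, are negligible. The bounded negligible sequences form a closed two-sided ideal in the $C^*$-algebra of all bounded sequences. A bounded negligible sequence has trace norm $o(r)$ if its rank is $O(r)$, and squared Frobenius norm $o(r)$ if its trace norm is $O(r)$.

Let $X'$ be obtained from $X$ by clipping its eigenvalues to $[-2,2]$. By \eqref{A}, $X\approx X'$, so the resolvent identity gives $G(z)\approx(z-X')^{-1}$. Then \eqref{B} shows that
\begin{equation}\label{iso}
\Pi_Kf(X')\Pi_K\approx\sigma(f)\,\Pi_K,\qquad \sigma(f):=\int f\,d\sigma,
\end{equation}
for the functions $f(x)=(z-x)^{-1}$ with rational $z\in\Omega$. Their span is dense in $C[-2,2]$, since a measure annihilating them has zero Stieltjes transform. So \eqref{iso} holds for all continuous $f$.

\emph{2. The threshold.} By \eqref{A}, $\|X\|_{(k)}\le2k+o(r)$ uniformly in $k\le r$. Passing to subsequences, we may assume that either $\hat r=o(r)$ or $\hat r/r$ is bounded away from zero.

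In the first case Lemma \ref{proj} gives $\|\Delta\|_1=o(r)$. It also shows that the eigenvalues of $\Theta$ beyond the $\hat r$ largest sum to $o(r)$, so $\Tr\psi(\Theta)$ and $\Tr\varphi(\Theta)$ are $o(r)$. Moreover, we always have $\|\Delta\|\le4\|X\|$, by \eqref{Delta}, $\Theta\ge0$ and $\tau\le\|X\|$. Both claims follow.

In the second case Lemma \ref{proj} gives $\tau\le\|X\|_{(k)}/k\le2+o(1)$, with $k=\min(\hat r,r)$. For a lower bound, apply \eqref{iso} to a non-zero continuous $f$ with $0\le f\le\mathbf 1_{(2-\delta,2]}$. The number of eigenvalues of $X$ above $2-\delta$ is at least $\Tr(\Pi_Kf(X'))=Kr\sigma(f)+o(r)$. As $K$ is arbitrary, this number divided by $r$ tends to infinity. But $\Tr(X-\tau)_+\le\Tr\Delta_+=O(r)$ by Lemma \ref{proj}, so eventually $\tau>2-2\delta$. From now on we may therefore assume $\tau\to2$.

\emph{3. Removing the outliers.} Put $H=\Theta+X$, $H'=\Theta+X'$ and
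\[
D=(H'-2)_+-\Theta=X'-2+(H'-2)_- .
\]
Since $-2\le X'\le2$, we have $\|D\|\le4$, and $(H'-2)_+$ has rank at most $r$. So $D$ has rank at most $2r$ and at most $r$ negative eigenvalues.

We claim that $\Delta\approx D$. The functions $f\in C_0(\mathbb R)$ with $f(H)\approx f(H')$ form a closed algebra. It contains $(\pm i-x)^{-1}$ by the resolvent identity, so it is all of $C_0(\mathbb R)$ by the Stone--Weierstrass theorem. Choose $f$ equal to $(x-2)_-$ on $[-3,\infty)$. Then $f(H')=(H'-2)_-$. Also $f(H)\approx(H-2)_-$, because $H\ge X$ has only $o(r)$ eigenvalues below $-3$. The claim now follows from \eqref{Delta} and $\tau\to2$.

Write $\Delta-D$ as a selfadjoint matrix of rank $n=o(r)$ plus one of norm $o(1)$. By Weyl's inequalities, the $(i+n)$-th largest eigenvalue of each of $\Delta_-$ and $D_-$ exceeds the $i$-th largest of the other by at most $o(1)$. Both matrices have rank at most $r$. Their $n$ largest eigenvalues sum to at most $\|X\|_{(n)}+n\tau$ and $4n$ respectively, and both quantities are $o(r)$. Therefore
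\begin{equation}\label{reduce}
\|\Delta\|_1=2\Tr D_-+o(r).
\end{equation}
If $\|X\|$ is bounded, then $\Delta-D$ is bounded, negligible and of trace norm $O(r)$. In that case also $\|\Delta\|_2^2=\|D\|_2^2+o(r)$.

\emph{4. Discretising the spectrum.} The eigenvalues of $\Theta$ may be unbounded, so we work with $R=(3+\Theta)^{-1}$. Since $\|R\|\,\|X'\|\le2/3$, the matrix
\[
(3+H')^{-1}=\sum_{n\ge0}(-RX')^nR
\]
is a Lipschitz function of $R$ in operator norm. Moreover $(H'-2)_-=g((3+H')^{-1})$, where $g(t)=(5-1/t)_+$ is continuous on $[0,1]$. Approximating $g$ by polynomials, we see that $D$ is a uniformly continuous function of $R$, with a modulus independent of $d$ and $X'$.

Rounding the eigenvalues of $\Theta$ down to a suitable fixed finite set changes $R$ by as little as we like. It therefore changes $\Tr D_-$, $\|D\|_2^2$, $\Tr\psi(\Theta)$ and $\Tr\varphi(\Theta)$ by an arbitrarily small multiple of $r$. So it is enough to evaluate $\Tr D_-$ and $\|D\|_2^2$ when $\Theta=\sum_l\theta_lE_l$. Here the $\theta_l\ge0$ are finitely many fixed numbers, and the $E_l$ are orthogonal projections summing to $\Pi_1$.

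\emph{5. Reduction to rank one.} Represent faithfully on a Hilbert space the quotient $C^*$-algebra of bounded sequences modulo negligible ones. Let $x$ and $p_l$ be the images of $X'$ and $E_l$. By \eqref{iso},
\[
p_lf(x)p_{l'}=\delta_{ll'}\,\sigma(f)\,p_l .
\]
Hence $f\otimes\xi\mapsto f(x)\xi$ embeds $\bigoplus_lL^2(\sigma)\otimes\operatorname{Ran}p_l$ isometrically, as a subspace reducing $x$ and all the $p_l$. On the $l$-th summand, $x$ acts as the operator $M$ of multiplication by the variable, and $p_l$ acts as the projection $|1\rangle\langle1|$ onto constant functions. On the orthogonal complement of the subspace we have $p_l=0$ and $x\le2$, so the image of $D$ vanishes there. On the $l$-th summand the image of $D$ is $D_{\theta_l}\otimes I$, where
\[
D_\theta=\big(M+\theta|1\rangle\langle1|-2\big)_+-\theta|1\rangle\langle1| .
\]

The spectrum of $M+\theta|1\rangle\langle1|$ above $2$ consists of the solutions $y$ of $\theta m(y)=1$. On $(2,\infty)$ the function $m$ decreases from $1$ to $0$ and satisfies $m+1/m=y$. If $\theta\le1$ there is no solution, and $D_\theta$ has the single eigenvalue $-\theta$ apart from zero.

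If $s=1/\theta<1$, there is one simple eigenvalue $y=s+1/s$. Its normalised eigenfunction is proportional to $1/(y-\cdot)$, and has squared overlap $m(y)^2/|m'(y)|=1-s^2$ with the constant function. So $D_\theta$ has rank two. Its non-zero eigenvalues have sum $y-2-\theta=s-2$ and product $-(y-2)\theta s^2=-(1-s)^2$. They are
\[
\tfrac12\Big(s-2\pm\sqrt{8-12s+5s^2}\Big).
\]
In both cases $2\Tr(D_\theta)_-=\psi(\theta)$ and $\Tr D_\theta^2=\varphi(\theta)$.

Let $\gamma_{lj}$ be the non-zero eigenvalues of $D_{\theta_l}$ and $\chi_{lj}$ the normalised eigenfunctions, which are real and continuous. For every continuous $h$ with $h(0)=0$ we have shown that
\[
h(D)\approx\sum_{l,j}h(\gamma_{lj})\,\chi_{lj}(X')E_l\,\chi_{lj}(X').
\]
Both sides are bounded and have rank $O(r)$. Taking traces and using \eqref{iso} with $f=\chi_{lj}^2$ gives
\[
\Tr h(D)=\sum_l\Tr h(D_{\theta_l})\,\Tr E_l+o(r).
\]
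The choices $h(t)=2t_-$ and $h(t)=t^2$, together with step 3, finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that, for some $\kappa$, no constant $c_\kappa$ works. Then there is a sequence of designs, states and sample sizes with $r\to\infty$ and $r/d\to0$, along which one of two things happens. Either the event in \eqref{main1} has probability $e^{-o(r^{3/2})}$, or the event in \eqref{main2} has probability above $\kappa$. Call this event $\mathcal B$.

Both losses and both predictions are bounded by an absolute constant. As $\mathcal B$ is not empty, it follows that $a=O(r^{-1/2})$. In the case of \eqref{main2} we also intersect $\mathcal B$ with $\{\|X\|\le C/\kappa\}$. By Corollary \ref{outliers} and Markov's inequality, its probability remains at least $\kappa/2$.

Choose $t=o(r^{3/2})$ with $e^{-t}=o(\Pr\mathcal B)$. Each bound of Proposition \ref{conc} then holds with conditional probability tending to one given $\mathcal B$, and $b_k(t)=o(r)$ whenever $k=O(r)$. Fix $\delta\in(0,1)$ and take $k=\lceil\delta r\rceil$ in \eqref{c1}. With Corollary \ref{outliers} this eventually gives $\|X\|_{(k)}\le(2+3\delta)k$. Then $|x_i|\le2+3\delta$ for $i\ge k$, and the left side of \eqref{A} is at most $5k+3\delta r$. Next fix projections $\Pi_K$ as in Proposition \ref{limit}. Since $r/d\to0$ and $m_a(z)\to m(z)$, inequality \eqref{c2} bounds the left side of \eqref{B} by $o(r)$.

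List the left sides of \eqref{A} and \eqref{B}, divided by $r$, as $Y_1,Y_2,\dots$. Given $\mathcal B$, each tends to zero in probability. Hence the conditional mean of $\sum_j2^{-j}\min(1,Y_j)$ tends to zero. For each term of the sequence, choose a dataset in $\mathcal B$ at which this sum is at most its conditional mean. These datasets satisfy \eqref{A} and \eqref{B}. Since
\[
a\Tr\psi(\Theta)=\sum_j\lambda_j\cE(a/\lambda_j),\qquad \Tr\varphi(\Theta)=\sum_j\cF(a/\lambda_j),
\]
Proposition \ref{limit} shows that they eventually lie outside $\mathcal B$. This is a contradiction.
\end{proof}

\subsection{The optimal concentration exponent}\label{sec.tail}

We now prove Theorem \ref{tail}.

\emph{Upper bound.} For large $C$ the assumption on $N$ gives $a\le1$. Combine Lemma \ref{proj}, Corollary \ref{outliers} and \eqref{c1}, and use $\sqrt{tar}\le r+at$. With probability at least $1-e^{-t}$,
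\[
\|\PLS-\rho\|_1\le4a\|X\|_{(r)}\le C_1\big(ra+ar^{1/4}\sqrt t+a^2t\big).
\]
For $t=cN\epsilon^2/(d\sqrt r)$ the right side is at most $C_1\epsilon(\sqrt{2/C}+\sqrt{2c}+4c)$. This is less than $\epsilon$ for small $c$ and large $C$, which proves (i). The argument applies to any outcome law satisfying \eqref{H}.

\emph{A family of 2-designs.} We treat moduli and phases separately, a device familiar from cubature \cite{Kuperberg}. Let $\mathbf 1$ be the all-ones vector. Suppose that finitely many non-zero vectors $y\in[0,\infty)^d$ satisfy
\begin{equation}\label{cp}
\sum_yyy^T=I+\mathbf 1\mathbf 1^T .
\end{equation}
Write $|y|=\sum_jy_j$ and choose $y$ with probability $|y|^2/(d(d+1))$. Then put $v_j=\omega_j\sqrt{y_j/|y|}$, with independent uniform cube roots of unity $\omega_j$. The average of $v_iv_j\bar v_k\bar v_l$ vanishes unless $\{i,j\}=\{k,l\}$ as multisets, and in that case it equals $(1+\delta_{ij})/(d(d+1))$. So this distribution is a 2-design.

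Let $k=\lfloor(r-1)/2\rfloor\ge r/4$. Choose a coordinate vector $e$ and two disjoint sets of $k$ further coordinates. Let $I_\pm$ be the coordinate projections onto these sets and $u_\pm=I_\pm\mathbf 1/\sqrt k$. Define
\[
y^\pm=\tfrac14(u_\pm+e),\qquad
\xi=\tfrac14\sum_\pm\varepsilon_\pm(u_\pm-e)+\tfrac1{\sqrt8}\sum_\pm(I_\pm-u_\pm u_\pm^T)\varsigma,
\]
where $\varepsilon_+$, $\varepsilon_-$ and the entries of $\varsigma$ are independent uniform signs. The vector $\xi$ has mean zero, and its entries have modulus at most $1/4+2/\sqrt8<1$. Expanding gives
\[
\sum_\pm y^\pm(y^\pm)^T+\E(\mathbf 1+\xi)(\mathbf 1+\xi)^T=\mathbf 1\mathbf 1^T+\tfrac14ee^T+\tfrac18(I_++I_-).
\]
The left side is a finite sum of terms $yy^T$ with $y\ge0$. Adding suitable multiples of the coordinate vectors, we obtain a family which satisfies \eqref{cp} and contains $y^+$ and $y^-$.

\emph{Lower bound.} Take $\rho=\frac12ee^T+\frac1{4k}(I_++I_-)$, of rank $2k+1\le r$, and let $\nu$ be its outcome law. As $\rho$ is diagonal, the phases are still uniform given the label $y$. The labels $y^+$ and $y^-$ have the same probability
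\[
p=\frac{|y^\pm|}{d+1}\sum_j\rho_{jj}y^\pm_j\ge\frac{\sqrt k+1}{32(d+1)}.
\]
Form a new law $\nu'$ by moving the mass
\[
h=\frac{\epsilon(\sqrt k+1)}{\sqrt k\,(d+1)}\le p
\]
from the label $y^-$ to the label $y^+$. Then $\nu'\le2\nu$, and the mean outcome under $\nu'$ is $(I+\rho')/(d+1)$, where
\[
\rho'=\rho+\frac\epsilon k(I_+-I_-).
\]
This is a state of rank $2k+1$ with $\|\rho'-\rho\|_1=2\epsilon$, and the pair $(\nu',\rho')$ satisfies \eqref{H}. By part (i), for large $C$, data drawn from $\nu'$ give $\|\PLS-\rho'\|_1<\epsilon$ with probability at least $1/2$. So the event $\mathcal B=\{\|\PLS-\rho\|_1\ge\epsilon\}$ has probability at least $1/2$ under $\nu'$.

The relative entropy satisfies
\[
{\rm KL}(\nu'\|\nu)\le\chi^2(\nu'\|\nu)\le\frac{2h^2}{p}\le\frac{128\epsilon^2}{d\sqrt k}.
\]
The data processing inequality gives $N\,{\rm KL}(\nu'\|\nu)\ge\frac12\log(1/\Pr_\nu\mathcal B)-\log2$. Hence
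\[
\Pr\nolimits_\nu\mathcal B\ge\frac14\exp\Big(-\frac{512N\epsilon^2}{d\sqrt r}\Big).
\]
Since $N\epsilon^2\ge d\sqrt r$, the factor $1/4$ can be absorbed in the exponent. This proves (ii). \qed

\subsection{Risks at all large ranks}

It remains to prove Theorem \ref{risk}. Both losses are at most $2$, so we may assume $a\le r^{-1/2}$. Fix a small $\delta>0$, take $r\ge\delta^{-2}$ and put $u=2+2\delta$. Let $\Pi$ be a projection of rank $r$ with $\Pi\rho=\rho$. Then $\Pi^\perp\Delta\Pi^\perp\ge0$.

\emph{Frobenius risk.} We use the normal cone argument from convex denoising \cite{OH}. Since $\PLS$ is the projection onto a convex set containing $\rho$, we have $\|\Delta\|_2^2\le\Tr(X\Delta)$. Put $Y=X-u+(\Pi^\perp(X-u)\Pi^\perp)_-$. Then $\Tr(X\Delta)\le\Tr(Y\Delta)$, and so $\|\Delta\|_2\le\|Y\|_2$. Expanding in blocks, and using eigenvalue interlacing for the block on the range of $\Pi^\perp$, gives
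\[
\|Y\|_2^2\le u^2r-2u\Tr(\Pi X)+2\Tr(\Pi X^2)+S_\delta .
\]
By \eqref{second} and Corollary \ref{outliers},
\begin{equation}\label{frob}
\E\|\Delta\|_2^2\le(u^2+2)r+2+C_\delta .
\end{equation}
Taking $\delta$ small and then $r$ large proves the first bound.

\emph{Trace-norm risk.} Put $T=\Tr(\Pi^\perp\Delta)\ge0$ and $W=\Delta-\Pi^\perp\Delta\Pi^\perp$, so that $\Tr W=-T$. The quadratic form of $W$ vanishes on a subspace of codimension $r$. Hence $W_+$ and $W_-$ have rank at most $r$, and
\[
\|W\|_1^2+T^2=2(\Tr W_+)^2+2(\Tr W_-)^2\le2r\|W\|_2^2\le2r\|\Delta\|_2^2 .
\]
By Cauchy--Schwarz, $\|W\|_1+T/\sqrt2\le\sqrt{3r}\,\|\Delta\|_2$. Therefore
\begin{equation}\label{tr}
\|\Delta\|_1\le\|W\|_1+T\le\sqrt{3r}\,\|\Delta\|_2+(1-1/\sqrt2)\,T .
\end{equation}

We bound $T$ using Lemma \ref{proj} and \eqref{kf}. If $\hat r\ge r/2$, then $T\le r\tau-\Tr(\Pi X)$ and $r\tau\le ur+2S_\delta$. If $\hat r<r/2$, then $T\le\Tr\Delta_+\le\frac32\|X\|_{(\hat r)}\le ur+2S_\delta$. By \eqref{mk}, $\E|\Tr(\Pi X)|\le3r^{1/4}$. Hence $\E T\le ur+2C_\delta+3r^{1/4}$. Insert this and \eqref{frob} in \eqref{tr}. As $r\to\infty$ and then $\delta\to0$, the resulting bound on $\E\|\Delta\|_1/r$ tends to $\sqrt{18}+2-\sqrt2=2+2\sqrt2$. \qed

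\section{Conclusions}

For $1\ll r\ll d$, all 2-designs give the PLS estimator the same error at leading order, and that error is an explicit function of the spectrum of the state. In particular, mutually unbiased bases lose nothing against the covariant measurement, even in the constant. The sample complexity can depend on the design at leading order only when $\log(1/\alpha)$ reaches the order $r^{3/2}$. Beyond that point, the worst designs cost of the order of $d\sqrt r\log(1/\alpha)/\epsilon^2$ copies.

Our lower bounds concern PLS, not all estimators. The constants $c_\kappa$ are not explicit, and \eqref{law} should not be used as a numerical prediction for small systems. For $r=10$, $d=128$ and $N=10^6$ it gives $0.51$, against the value $0.33$ simulated in \cite{AKG}. We have not determined the exact trace-norm error for bounded rank or for rank proportional to $d$. Pauli basis measurements are not 2-designs and are not covered.

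\appendix
\section{Appendix: proof of Proposition \ref{resolvent}}

Let $\eta=\im z$. We write $O_\eta(y)$ for a quantity bounded by $C\eta^{-C}y$, with $C$ absolute.

The set $\mathbb D=\{q\in\mathbb C:\im q\le-\eta|q|^2\}$ is a closed disc, made up of $0$ and the points with $\im(1/q)\ge\eta$. It contains $\langle v|(z-A)^{-1}|v\rangle$ for every selfadjoint $A$ and unit vector $v$. The function $\phi(q)=q/(1-aq)$ maps $\mathbb D$ into itself, because $1/\phi(q)=1/q-a$. Thus $\phi$, $\phi'=(1+a\phi)^2$ and $\phi''=2a(1+a\phi)^3$ are $O_\eta(1)$ on $\mathbb D$. Put
\[
q=\langle v_1|G_1|v_1\rangle,\quad q_0=\E q\in\mathbb D,\quad V=\E|q-q_0|^2,\quad
\mathcal G=\E G_1,\quad\omega=z-\phi(q_0).
\]
Note that $\im\omega\ge\eta$.

\emph{1. The matrix equation.} We have $zG-I=XG$ and $X=a\sum_iP_i-(I+\rho)/a$. By \eqref{update}, $P_1G=(1+a\phi(q))P_1G_1$. Since $\E[P_1G_1]=\Sigma\mathcal G$, taking expectations gives
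\[
z\,\E G-I=(d+1)\,\E[\phi(q)P_1G_1]-a^{-1}(I+\rho)(\E G-\mathcal G).
\]
Again by \eqref{update}, $\|\E G-\mathcal G\|_1=O_\eta(a)$. Also $\|\rho\mathcal G\|_1\le1/\eta$. Consequently
\begin{equation}\label{master}
\omega\mathcal G-I=R+R',\qquad R=(d+1)\,\E[(\phi(q)-\phi(q_0))P_1G_1],\qquad\|R'\|_1=O_\eta(1).
\end{equation}
For $\|B\|_2\le1$, apply Cauchy--Schwarz and then \eqref{mc} to $G_1B$, conditionally on $G_1$. This gives $|\Tr(RB)|=O_\eta(\sqrt{dV})$, and hence
\begin{equation}\label{hs}
\|\mathcal G-\omega^{-1}I\|_2=O_\eta(1+\sqrt{dV}).
\end{equation}

\emph{2. The variance.} Decompose
\[
V=\E\Var(q\mid P_1)+\Var\langle v_1|\mathcal G|v_1\rangle .
\]
For $j\ge2$ let $G_{1j}=(z-X+aP_1+aP_j)^{-1}$, which is independent of $P_1$ and $P_j$. As in \eqref{update},
\[
|q-\langle v_1|G_{1j}|v_1\rangle|=O_\eta(a)\,|\langle v_1|G_{1j}|v_j\rangle|\,|\langle v_j|G_{1j}|v_1\rangle| .
\]
By \eqref{ma} this has second moment $O_\eta(a^2/d^2)$. The Efron--Stein inequality therefore bounds the first term of $V$ by $O_\eta(Na^2/d^2)=O_\eta(1/d)$. By \eqref{mb} and \eqref{hs}, the second term is $O_\eta((1+\sqrt{dV})/d)$. Here it matters that \eqref{mb} is linear, not quadratic, in the Frobenius norm. We obtain $dV=O_\eta(1+\sqrt{dV})$, and so
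\begin{equation}\label{closed}
dV=O_\eta(1),\qquad\|\mathcal G-\omega^{-1}I\|_2=O_\eta(1).
\end{equation}

\emph{3. The trace.} By Taylor's formula on the convex set $\mathbb D$,
\[
\Tr R=(d+1)\,\E[(\phi(q)-\phi(q_0))q]=(d+1)\big[\phi'(q_0)\,\E(q-q_0)^2+O_\eta(V)\big]=O_\eta(1).
\]
Then \eqref{master} gives
\begin{equation}\label{trace}
\Tr\mathcal G=\frac d\omega+O_\eta(1),\qquad
q_0=\frac{\Tr\mathcal G+\Tr(\rho\mathcal G)}{d+1}=\frac1\omega+O_\eta(1/d).
\end{equation}

\emph{4. The scalar equation.} Put $\zeta=\omega-a$. Both $q_0$ and $1/\omega$ lie in $\mathbb D$, and $\phi(1/\omega)=1/\zeta$. So \eqref{trace} yields
\[
\zeta+\frac1\zeta=z-a+\xi,\qquad \xi:=\phi(1/\omega)-\phi(q_0)=O_\eta(1/d).
\]
We compare this with \eqref{mp}. If $|\xi|\ge\eta$, then $|1/\omega-m_a(z)|\le2/\eta\le2|\xi|/\eta^2$. If $|\xi|<\eta$, then $(1-|\zeta|^{-2})\im\zeta=\eta+\im\xi>0$, so $|\zeta|>1$. Also $(1-|\zeta_0|^{-2})\im\zeta_0=\eta$ and $|\zeta_0|\le8$, so $\im\zeta_0\ge\eta$ and $1-|\zeta_0|^{-1}\ge\eta/16$. The identity
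\[
(\zeta-\zeta_0)\Big(1-\frac1{\zeta\zeta_0}\Big)=\xi
\]
now gives $|\zeta-\zeta_0|\le16|\xi|/\eta$, and hence $|1/\omega-m_a(z)|\le16|\xi|/\eta^3$.

In both cases $1/\omega=m_a(z)+O_\eta(1/d)$. Together with \eqref{closed}, \eqref{trace} and $\|\E G-\mathcal G\|_1=O_\eta(1)$, this proves the proposition. \qed

\end{document}
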